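# Stochastic Gradient Descent on Almost Separable Data: The Learning Rate Decay Selects the Margin in Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, Stochastic Gradient Descent (SGD) needs no learning rate decay, and it approaches the same max margin conditions as Gradient Descent (GD). We prove that in deep networks both properties can be destroyed by one input that appears with two different labels. We consider smooth homogeneous networks trained with the cross-entropy loss and a learning rate $\eta_t\propto t^{-a}$, sampling with or without replacement. For $a>1/2$, runs that fit the data non-degenerately approach the KKT points of the $L_2$ max margin problem, as GD does for every $a\in(0,1)$. For $a\le 1/2$, they approach those of a different problem, in which the trace of the Fisher information replaces the squared norm of the weights. We find the exact transition, including its logarithmic factor and the mixed problem that arises there. The excess loss decays as $t^{-\min(a,1-a)+o(1)}$. For two-layer diagonal networks we prove, with no assumption on the trajectory, that SGD reaches the global optimum of a Fisher-weighted $L_1$ margin problem. With a small fixed learning rate, even the loss of the cleanly labeled samples fails to converge to zero.

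## 1 INTRODUCTION

Neural networks are usually trained by SGD with a decaying learning rate. Nacson, Srebro and Soudry (2019) asked why this decay is needed, and showed that for linear classifiers on separable data it is not. There, the sampling noise vanishes together with the loss. A small fixed learning rate gives exact convergence, and the weights converge in direction to the $L_2$ max margin separator, as they do under GD (Soudry et al., 2018). They left open whether SGD also follows GD in deep networks.

Later results supported a positive answer. On separable data, the limit directions of homogeneous networks are KKT points of the $L_2$ max margin problem, both for gradient flow (Lyu and Li, 2020; Ji and Telgarsky, 2020) and for SGD (Schechtman and Schreuder, 2025). Neither the schedule nor the minibatch size appears in this problem.

However, separability is fragile. It fails as soon as one input carries two labels, which in next-token prediction happens whenever a context has two continuations. The loss still has its infimum at infinity, so a margin is still being maximized. But now the sampling noise never vanishes. We therefore ask

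> *Which margin does SGD maximize when its noise does not vanish?*

Two forces compete. The growth of the weights acts on their direction like an $L_2$ penalty, with a strength of about $1/t$ per iteration. The noise acts like a penalty on the Fisher information, with a strength of about $\eta_t^2$. The schedule decides which force wins.

**Our contributions.** We examine plain minibatch SGD, with no added noise or regularization, on smooth homogeneous networks of any depth $L\ge2$ and with any number of classes. For runs that fit the data, we prove:

- If $\eta_t$ decays faster than $t^{-1/2}(\log t)^{2/L-3/2}$, the limit directions are KKT points of the $L_2$ margin problem. Full-batch GD has this bias for all the schedules we consider.
- If $\eta_t$ decays more slowly, for example as $1/\sqrt t$, they are KKT points of the Fisher margin problem. At the threshold, the objective is an explicit mixture of the two.
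- The smallest margin grows as $\min(a,1-a)\log t$, and the excess loss decays with the matching exponent.

We then show when such runs occur, and solve one architecture globally:

- Under a regularity and a coercivity condition, SGD with a small initial learning rate fits the data with high probability whenever gradient flow does so non-degenerately.
- In two-layer diagonal networks the limit is a global optimum. Three samples suffice for SGD and GD to converge to different classifiers.
- In these networks, exact convergence with a small fixed learning rate fails even on the cleanly labeled samples.

## 2 PRELIMINARIES

Consider $N$ labeled samples from finitely many classes. We index the distinct inputs by $i$. Let $\pi_i$ be the fraction of samples with input $i$, let $p_{iy}$ be the fraction of those with label $y$, and let $\mathcal Y_i=\{y:p_{iy}>0\}$. A network with weights $w$ outputs the logits $F_{iy}(w)$. Its average cross-entropy loss is
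$$\mathcal L(w)=\sum_i\pi_i\Big[\log\sum_y e^{F_{iy}(w)}-\sum_y p_{iy}F_{iy}(w)\Big].$$
This is bounded below by the conditional entropy $\mathcal L_*=-\sum_{i,y}\pi_ip_{iy}\log p_{iy}$.

**Assumption 1.** Some input is *ambiguous*, meaning $|\mathcal Y_i|\ge2$, and some input does not appear with every label.

**Assumption 2.** Each $F_{iy}$ is semialgebraic and $C^3$ away from the origin. For some integer $L\ge 2$, $F_{iy}(cw)=c^LF_{iy}(w)$ for all $c\ge0$.

Assumption 2 covers fully connected, convolutional and diagonal networks without biases, with activations $u$, $u^2$ or $\max(u,0)^4$, for example.

Fix a label $y_i\in\mathcal Y_i$ for each input, and define
$$f_{iy}=F_{iy}-F_{iy_i}\quad(y\in\mathcal Y_i\setminus\{y_i\}),\qquad q_{iy}=F_{iy_i}-F_{iy}\quad(y\notin\mathcal Y_i).$$
We stack these into vectors $f=(f_j)_{j\le m}$ and $q=(q_l)$, and write $q_{\min}=\min_lq_l$. Let $f^*_{iy}=\log(p_{iy}/p_{iy_i})$. Then $\mathcal L\to\mathcal L_*$ if and only if $f\to f^*$ and $q_{\min}\to\infty$. We call $w\neq0$ *regular* if the $m$ gradients $\nabla f_j(w)$ are linearly independent.

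SGD starts at a time $t_0\ge2$ and iterates
$$w_{t+1}=w_t-\eta_t\nabla\mathcal L_{\mathcal B(t)}(w_t),\qquad \eta_t=\bar\eta\,t^{-a}(\log t)^{-b}.\tag{1}$$
Here $\bar\eta>0$, $a\in(0,1)$ and $b\in\mathbb R$ are arbitrary, and $\mathcal L_{\mathcal B(t)}$ is the average loss on a minibatch of $B$ distinct samples. We allow either of two sampling methods.

**Assumption 3a** [Sampling with replacement]. The minibatches are independent and uniformly distributed.

**Assumption 3b** [Sampling without replacement]. $K=N/B$ is an integer. In each epoch, the $K$ minibatches form a fresh, uniformly random ordered partition of the samples.

In both cases the covariance of a minibatch gradient is that of a single sample multiplied by
$$v=\frac{N-B}{B(N-1)}.$$
GD is the case $B=N$, where $v=0$.

## 3 MAIN RESULT 1: THE SCHEDULE SELECTS THE MARGIN

The noise enters the limit through the function
$$R(w)=\sum_i\pi_i\sum_yp_{iy}\Big\|\nabla F_{iy}(w)-\sum_{y'}p_{iy'}\nabla F_{iy'}(w)\Big\|^2.$$
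This is the trace of the Fisher information, with the predicted probabilities replaced by their limits $p_{iy}$. It is homogeneous of degree $2L-2$, and only ambiguous inputs contribute to it. For $\kappa\in[0,\infty]$ consider the margin problem
$$\min_z\ G_\kappa(z)=\frac{\tfrac12\|z\|^2+\kappa R(z)}{1+\kappa}\qquad\text{s.t.}\quad f(z)=0,\quad q_{\min}(z)\ge1,\tag{2}$$
where $G_\infty=R$. Let $\mathcal C$ be its feasible set. A point $z\in\mathcal C$ is a *KKT point* if $\nabla G_\kappa(z)-\sum_l\gamma_l\nabla q_l(z)$ lies in the span of the $\nabla f_j(z)$, for some $\gamma_l\ge0$ with $\gamma_l(q_l(z)-1)=0$.

Set $\alpha=\min(a,1-a)$ if $B<N$, and $\alpha=1-a$ if $B=N$. Define
$$M_t=\alpha\log t,\qquad \kappa_t=\frac{Lv}{4}\,\eta_t^2\;t\log t\;M_t^{2-4/L},\qquad\kappa=\lim_{t\to\infty}\kappa_t.\tag{3}$$

A general deep network can get stuck at a high loss. As in earlier work, we first describe the runs in which training succeeds.

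**Definition 1.** A run *fits the data*, an event denoted by $\mathcal E$, if:

1. $\mathcal L(w_t)\to\mathcal L_*$;
2. every limit point $u$ of $w_t/\|w_t\|$ is regular and has $q_{\min}(u)>0$;
3. $\log\|w_t\|=o(\log t)$.

**Theorem 1.** *Let Assumptions 1, 2, and either 3a or 3b hold. For any initialization, the following hold almost surely on $\mathcal E$.*

1. *The sequence $w_t/M_t^{1/L}$ is bounded, and all its limit points are KKT points of problem (2), with $\kappa$ given by eq. (3).*
2. *The objective $G_\kappa(w_t/M_t^{1/L})$ converges.*
3. *$q_{\min}(w_t)=(\alpha+o(1))\log t$ and $\mathcal L(w_t)-\mathcal L_*=t^{-\alpha+o(1)}$.*

The proof is in Appendices A and B.

**Theorem 1 Implications.** GD always has $\kappa=0$. For every $B<N$, with $b_*=3/2-2/L$, we get the following.

| Schedule | $\kappa$ | Objective |
|---|---|---|
| $a>\frac12$, or $a=\frac12$ and $b>b_*$ | $0$ | $\lVert z\rVert^2$ |
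| $a=\frac12$ and $b=b_*$ | $2^{4/L-4}Lv\bar\eta^2$ | $\frac12\lVert z\rVert^2+\kappa R(z)$ |
| $a<\frac12$, or $a=\frac12$ and $b<b_*$ | $\infty$ | $R(z)$ |

The standard schedule $\bar\eta/\sqrt t$ is in the last row, however small $\bar\eta$ is. For $L=2$, the first row is exactly the classical condition $\sum_t\eta_t^2<\infty$. For $L>2$, square summability is not enough to recover the bias of GD.

Away from the threshold, the overall fraction of ambiguous samples is irrelevant. Suppose a binary dataset has a single ambiguous input. Then $R$ is a multiple of $\|\nabla f_1\|^2$, so in the last row this one input determines how the margin of all the others is measured.

**Proof idea.** The logits $f$ quickly relax to $f^*$ and then fluctuate around it. We cut the run into windows that are long compared with this relaxation and short compared with all other motion. Over a window, SGD makes one projected gradient step along the surface $f=f^*$. The objective of this step is the exponential part of the loss plus $v\eta_tR/4$. The error is smaller than the step by a power of the small parameters, which absorbs the growth of the weights, and the failure probabilities are summable.

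We then divide the weights by $M_t^{1/L}$. This turns their growth into an $L_2$ penalty, and turns the loss into a barrier for the constraint $q_{\min}\ge1$. The ratio of the two penalties is $\kappa_t$.

**Convergence Rates.** Among the schedules (1), the best exponent for SGD is $1/2$. It is attained at $a=1/2$, which is also where the bias changes. For GD, the exponent $1-a$ keeps improving as the decay slows.

## 4 MAIN RESULT 2: CONVERGENCE FROM THE INITIALIZATION

We now show that $\mathcal E$ does occur. To make the initial learning rate small, we keep the schedule (1) and take $t_0$ large.

**Theorem 2.** *Under the assumptions of Theorem 1, $\mathbb P(\mathcal E)\to1$ as $t_0\to\infty$ in each of the following cases.*

*(a) All points of $\mathcal C$ are regular, and $G_\kappa$ has bounded sublevel sets on $\mathcal C$. SGD starts at a fixed point from which gradient flow has $\mathcal L\to\mathcal L_*$ and only regular limit directions.*

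*(b) For some $\bar V$, the set $\{z\in\mathcal C:G_\kappa(z)\le\bar V\}$ has a compact connected component $\mathcal K$ of regular points. As $t_0\to\infty$, the initial weights satisfy $f(w_{t_0})\to f^*$ and $w_{t_0}/M_{t_0}^{1/L}\to z^\circ\in\mathcal K$, where $G_\kappa(z^\circ)<\bar V$ and $q_{\min}(z^\circ)>1$. In this case, with probability tending to one, the limit points also lie in $\mathcal K$.*

The proof is in Appendix C. Case (b) shows that, in any architecture satisfying Assumption 2, every regular strict local minimizer of (2) attracts SGD. Case (a) is global. In it, gradient flow certifies that SGD will fit the data, although the two may solve different margin problems.

We apply case (a) to two-layer diagonal networks. The labels are $\pm1$, and the difference of the two logits at $x\in\mathbb R^n$ is $x^\top\beta$, where $\beta=w_+\odot w_+-w_-\odot w_-$. Let $X_0$ have the $m$ ambiguous inputs as its rows. Let $X_1$ have the other inputs as its rows, each multiplied by its label. Define
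$$I_j=\sum_i\pi_i\,p_{i,+1}\,p_{i,-1}\,x_{ij}^2 .$$

**Assumption 4.** Some $\beta$ satisfies $X_0\beta=0$ and $X_1\beta\ge\mathbf 1$. All $m\times m$ minors of $X_0$ are nonzero.

The condition on the minors holds for almost all inputs, and implies $I_j>0$.

**Theorem 3.** *Let Assumptions 1, 4, and either 3a or 3b hold. Start from any fixed weights with positive entries. With probability tending to one as $t_0\to\infty$, the sequence $\beta_t/(\alpha\log t)$ converges to the set of global minimizers of*
$$\sum_j(1+8\kappa I_j)\,|\beta_j|\qquad\text{s.t.}\quad X_0\beta=0,\quad X_1\beta\ge\mathbf 1.\tag{4}$$
*For $\kappa=\infty$ the objective is $\sum_jI_j|\beta_j|$.*

For example, let $(1,1,3)$ appear once with each label, and let $(0,1,4)$ appear with label $+1$. Then $I\propto(1,1,9)$, and the feasible points with unit margin are $\beta=(s-1,1-4s,s)$. The $L_1$ norm is minimized only at $s=1/4$, and the weighted norm only at $s=0$. Thus, with $\eta_t=\bar\eta/\sqrt t$ and the same initialization, GD converges to the direction $(-3,0,1)$, while SGD converges to $(-1,1,0)$.

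The exponent $\alpha$ of SGD tends to zero with $a$. The next theorem confirms that some decay is necessary.

**Theorem 4.** *Consider the diagonal network under Assumptions 1, 3a and 4, with $B<N$. There is $\eta_*>0$ such that, for every fixed learning rate $\eta\le\eta_*$ and every initialization, $\mathbb P(q_{\min}(w_t)\to\infty)=0$. That is, almost surely the loss on the unambiguous samples does not converge to zero.*

Theorems 3 and 4 are proved in Appendix D.

## 5 DISCUSSION AND RELATED WORKS

The closest result on margins is that of Schechtman and Schreuder (2025). They treat SGD on homogeneous networks, on the event that the normalized margin stays positive. Definition 1 follows this approach. Their networks may be non-smooth, but their data are separable, so the noise leaves no trace in the limiting problem. For linear predictors, Ji and Telgarsky (2019) analyzed GD on non-separable data, and Thrampoulidis (2024) obtained the constraints of (2) for next-token prediction. In both works the objective is the $L_2$ norm. On separable data, the minibatch size or the schedule is known to matter for other optimizers, such as steepest descent (Li, Tang and Zou, 2026) and Adam (Gronich and Vardi, 2026). Here they matter for unmodified SGD.

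The drift toward a small Hessian trace is not our discovery. For label noise it is due to Blanc et al. (2020), Damian et al. (2021), and Li, Wang and Arora (2022). Liu et al. (2023) observed that ordinary sampling noise has the same effect in language modeling, and theirs is the closest result on noise. They assume a manifold of finite minimizers, start on it, and follow $O(\eta^{-2})$ iterations as $\eta\to0$. Under Assumption 1 the entropy bound is not attained at any finite point. We follow one run for infinite time as its weights diverge. The competition with margin maximization, and hence the threshold and the rates, belong to this regime.

For diagonal networks in regression, HaoChen et al. (2021), Pesme et al. (2021) and Even et al. (2023) showed that noise shrinks the weights multiplicatively. Pillaud-Vivien et al. (2022) related label noise to a weighted Lasso. Our eq. (17) is a form of the same shrinkage.

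We borrow three further techniques. The expansion of a shuffled epoch is that of Smith et al. (2021). Lemma 2 adapts the margin monotonicity argument of Lyu and Li (2020). The argument that a Lyapunov function cannot cross non-critical values is standard in stochastic approximation (Benaïm et al., 2005; Davis et al., 2020).

Our results have three limitations. They require smoothness, so they do not cover the kinks of ReLU networks. They require regular limit directions. Finally, for general architectures they give KKT points, rather than global optimality or a unique limit.

## 6 CONCLUSIONS

When some inputs are ambiguous, the learning rate decay in a deep network controls both how fast the loss converges and which margin is maximized. SGD shares the objective of GD only when the decay is slightly faster than $1/\sqrt t$. Extending this to ReLU networks, where $R$ is discontinuous, is an open problem.

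# Appendix

## A The motion of SGD over a window

### A.1 Notation and elementary estimates

Let $e=f-f^*$, and let $J$ and $Q$ be the Jacobians of $f$ and $q$. At regular points define
$$\Theta=JJ^\top,\qquad P=I-J^\top\Theta^{-1}J,\qquad\Pi(w)=w-J^\top\Theta^{-1}e.$$
Thus $P$ projects onto the tangent space of the level set of $f$, and $\Pi$ is one Newton step toward $f=f^*$. Put
$$\Lambda_{iy}=\pi_ip_{iy_i}\exp(-q_{iy}),\qquad\Lambda=\sum_l\Lambda_l,\qquad S=\log(1/\Lambda),\qquad\lambda_t=v\eta_t/4.$$
Note that $S=q_{\min}+O(1)$. Let $H$ be block diagonal with blocks $\pi_i(\operatorname{diag}p-pp^\top)$, where $p=(p_{iy})_{y\in\mathcal Y_i\setminus\{y_i\}}$. Then $H$ is positive definite and $R=\operatorname{tr}(H\Theta)$.

Let $\hat p_{iy}$ be the softmax probabilities. The gradient of one sample's loss is $J^\top\xi-Q^\top r$. Only the entries belonging to its input $i$ are nonzero, and they are
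$$\xi_{iy}=\hat p_{iy}-\mathbf 1\{\text{label}=y\},\qquad r_{iy}=\hat p_{iy_i}\exp(-q_{iy}).$$
We use bars for averages over the samples. Expanding the softmax for $|e|,\Lambda\le1$ gives $0\le r_l\le C\Lambda$ and
$$\bar\xi=He+O(|e|^2+\Lambda),\quad\operatorname{Cov}\xi=H+O(|e|+\Lambda),\quad\bar r_l=\Lambda_l\big(1+O(|e|+\Lambda)\big).\tag{5}$$
Likewise, the excess loss $\mathcal D=\mathcal L-\mathcal L_*$ satisfies
$$\mathcal D\asymp\Lambda+|e|^2,\qquad\mathcal D=\Lambda+O(\Lambda^2+|e|^2).\tag{6}$$

Fix a compact set $\mathcal U$ of regular unit vectors. The constants $c,C>0$ may depend on $\mathcal U$, the network, the data, $B$ and the schedule. Suppose $\rho=\|w\|\ge1$ and $w/\rho$ is near $\mathcal U$. By homogeneity, the derivatives of $f$ and $q$ of order $j\le3$ are $O(\rho^{L-j})$. Also, $R$ and all eigenvalues of $\Theta$ are of order $\rho^{2L-2}$. Euler's identity $Jw=Lf$ gives $(I-P)w=O(\rho^{1-L})$ when $|e|\le1$. Hence
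$$w^\top P\nabla q_l=Lq_l+O(1),\qquad w^\top P\nabla R=(2L-2)R+O(\rho^{L-2}).\tag{7}$$

We call sampling with replacement with $B<N$ *case 1*. Sampling without replacement, and GD, form *case 2*. A *round* is an iteration in case 1 and an epoch in case 2. For a state $(t,w)$ at the start of a round, define
$$\mu=\Lambda(w)+v\eta_t+\frac1{t\eta_t}.$$
Given a small $\delta>0$, the state is *admissible* if
$$w/\|w\|\in\mathcal U,\qquad|e(w)|\le\delta,\qquad t\ge1/\delta,\qquad1/\delta\le\|w\|\le\max(\mu,\eta_t)^{-\delta}.$$
It is *settled* if also $|e(w)|\le\mu^{0.49}$. We write $\tilde O(x)$ for a quantity bounded by $x\,(\rho\log(1/\mu))^C$. For small $\delta$, this is at most $x\mu^{-0.001}$.

### A.2 The window lemma

Let $(t_1,w_{t_1})$ be admissible, and let $\rho,\mu,\eta,\lambda$ denote the values at this state. Put $s=\rho^{2L-2}$ and $h_t=\sum_{t_1\le u<t}\eta_u$. The *window* ends at the first start of a round $t_2$ with $h:=h_{t_2}\ge\mu^{-1/4}$.

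**Lemma 1.** *There is $\delta>0$ such that the following hold with conditional probability at least $1-t_1^{-2}$.*

*(i) At the start of each round $t\in[t_1,t_2]$,*
$$\|w_t-w_{t_1}\|\le C\rho^{1-L}|e_{t_1}|+\mu^{0.49},\qquad|e_t|\le C\exp(-csh_t)|e_{t_1}|+\tilde O(\mu^{1/2}).\tag{8}$$
*In case 2, $\tilde O(\mu^{1/2})$ can be replaced by $\tilde O(\mu)$.*

*(ii) If the state is settled and $\bar w=\Pi(w_{t_1})$, then*
$$\big\|\Pi(w_{t_2})-\bar w+hP\nabla(\Lambda+\lambda R)(\bar w)\big\|\le h\mu^{1.1}.\tag{9}$$

We call a window *successful* if these conclusions hold. By (i), $\mu$ changes by a bounded factor over a successful window. So its final state is settled whenever it is admissible.

**Proof.** Since $1/\eta\le t_1\mu$, we have $t_2-t_1\le Ct_1\mu^{3/4}$. Hence $\eta_t=\eta(1+O(\mu^{3/4}))$ in the window. Also, $h\le2\mu^{-1/4}$, and $\eta s$ is small by admissibility. If $B<N$, then $\eta\le C\mu$.

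*Step 1: stopping and concentration.* Let $D=C_0\rho^{1-L}|e_{t_1}|+\mu^{0.49}$, where $C_0$ is a large constant chosen before $\delta$. Stop at the first round that starts farther than $D$ from $w_{t_1}$. Within distance $2D$, both $e$ and $q$ change by at most $C\rho^{L-1}D$, which tends to zero with $\delta$. So in this ball $|e|$ is small and $\Lambda\le C\mu$.

There is no randomness when $B=N$. When $B<N$, we apply Azuma's inequality to the stopped process. A scalar martingale sum whose increments are bounded by $c_u$ exceeds $(\sum_u c_u^2)^{1/2}\log t_1$ in absolute value with probability at most $2\exp(-\frac12\log^2t_1)$. We use $O(t_1)$ such bounds, so all hold together with probability at least $1-t_1^{-2}$. Since $\log t_1\le C\log(1/\eta)$ and $\eta\le C\mu$, we have $\sqrt\eta\log t_1=\tilde O(\mu^{1/2})$. In particular,
$$\text{martingale increments of size }\tilde O(\eta x)\text{ sum to }\tilde O(\mu^{3/8}x).\tag{10}$$

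*Step 2: one round.* Let $\hat\eta$ be the total learning rate of a round that starts at $(t,w)$ and ends at $w^+$. We claim that
$$w^+-w=-\hat\eta\big[J^\top(\bar\xi+\zeta)-Q^\top r\big]+\chi,\tag{11}$$
where $0\le r_l\le C\Lambda$, $\mathbb Er=\bar r$, and the following hold. All expectations are conditional on the past.

- In case 1, $\chi=0$, $\zeta$ is bounded, $\mathbb E\zeta=0$, and $\mathbb E\zeta\zeta^\top=vH+O(|e|+\mu)$.
- In case 2, $\zeta=0$, $r=\bar r$, $\chi=\tilde O(\eta\mu)$, and $P\,\mathbb E\chi=-\hat\eta\lambda_tP\nabla R+\tilde O(\eta\mu(|e|+\mu))$.

Case 1 follows from eq. (5). For GD, $\chi=0$ and $\lambda_t=0$. It remains to consider an epoch with minibatch losses $\mathcal L_1,\dots,\mathcal L_K$, where $K\ge2$. Within the epoch the learning rate changes by a relative amount $O(1/t)=O(\mu^2)$. Taylor expansion therefore gives
$$\chi=\eta_t^2\sum_{j<k}\nabla^2\mathcal L_k\nabla\mathcal L_j+\tilde O(\eta\mu^2).$$
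The minibatches are exchangeable, so the mean of this sum is half the mean of the sum over all $j\ne k$. It equals
$$\frac{K^2}2\nabla^2\mathcal L\,\nabla\mathcal L-\frac K4\nabla\,\mathbb E\|\nabla\mathcal L_1\|^2.$$
Here $\nabla\mathcal L=\tilde O(|e|+\mu)$, and $\mathbb E\|\nabla\mathcal L_1\|^2=\|\nabla\mathcal L\|^2+vT$, where $T$ is the total variance of $J^\top\xi-Q^\top r$ for one sample.

The function $T$ is a sum of inner products of the vectors $\nabla f_j$ and $\nabla q_l$, with coefficients from the covariance of $(\xi,r)$. Its $\xi$ block is $H+O(|e|+\Lambda)$, and its other blocks are $O(\Lambda)$. The coefficients depend on $w$ only through $f$ and $q$. Their derivatives in $q$ are $O(\Lambda)$. Their derivatives in $f$ multiply the vectors $\nabla f_j$, which $P$ annihilates. Hence $P\nabla T=P\nabla R+\tilde O(|e|+\mu)$, which proves the claim.

By eq. (11), a round moves the weights by at most $C\eta sD+\tilde O(\mu)\le D$. So the stopped process stays within distance $2D$ of $w_{t_1}$.

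*Step 3: proof of (i).* Let the subscript $1$ denote evaluation at $w_{t_1}$. Eq. (11) gives $\|w^+-w\|^2\le C\eta^2s|e|^2+\tilde O(\eta\mu)$. Expanding $f$, we obtain
$$e^+=(I-\hat\eta\Theta_1H)e-\hat\eta\Theta_t\zeta+O\big(\eta s|e|(|e|+D/\rho)\big)+\tilde O(\eta\mu).\tag{12}$$
In the norm $|e|_H=(e^\top He)^{1/2}$, the matrix $I-\hat\eta\Theta_1H$ is self-adjoint, with eigenvalues in $[0,1-c\hat\eta s]$.

Define $Z^+=(I-\hat\eta\Theta_1H)Z-\hat\eta\Theta_t\zeta$, starting from zero. In case 2, $Z=0$. In case 1, each $Z_t$ is a martingale sum with $\sum_uc_u^2\le C\eta s$, so $Z_t=\tilde O(\mu^{1/2})$. Since $|e|+D/\rho$ is small, eq. (12) gives
$$|e^+-Z^+|_H\le(1-c\hat\eta s/2)|e-Z|_H+C\eta s|Z|+\tilde O(\eta\mu).$$
Iterating proves the bound on $|e_t|$ in eq. (8), up to and including the stopping time.

We now bound the displacement. Since $P_1J_1^\top=0$,
$$P_1(w_t-w_{t_1})=-\sum_u\hat\eta_uP_1(J_u-J_1)^\top(\bar\xi_u+\zeta_u)+\tilde O(h\mu).$$
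We have $\|J_u-J_1\|\le C\rho^{L-2}D$ and $\sum_u\hat\eta_u|\bar\xi_u|\le C|e_{t_1}|/s+\tilde O(\mu^{1/4})$. Together with eq. (10), this bounds the tangential displacement by $D/4$. For the normal displacement, $J_1(w_t-w_{t_1})=e_t-e_{t_1}+O(\rho^{L-2}D^2)$ gives
$$\|(I-P_1)(w_t-w_{t_1})\|\le C\rho^{1-L}|e_{t_1}|+\tilde O(\mu^{1/2})+CD^2/\rho\le D/2,$$
provided $C_0$ is large and then $\delta$ is small. So the process is never stopped, which proves (i).

*Step 4: proof of (ii).* Now evaluate $J,\Theta,P$ and all derivatives without a time index at $\bar w$. Let $d_t=w_t-\bar w$. By (i), both $d_t$ and $e_t$ are $\tilde O(\mu^{0.49})$. Taylor expansion shows that $e(\bar w)$ and $Pd_{t_1}$ are $\tilde O(\mu^{0.98})$, and that
$$d_t=Pd_t+J^\top\Theta^{-1}e_t+\tilde O(\mu^{0.98}),\qquad\Pi(w_t)=\bar w+Pd_t+\tilde O(\mu^{0.98}).\tag{13}$$
Apply $P$ to eq. (11) and sum over the rounds. We use eq. (5) and
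$$P\nabla f_j(w_u)=P\nabla^2f_j\,d_u+\tilde O(\mu^{0.98}).$$
All martingale increments are $\tilde O(\eta\mu^{0.49})$, so eq. (10) gives
$$Pd_t=-\sum_{u<t}\hat\eta_uP\sum_j(He_u)_j\nabla^2f_j\,d_u-h_tP\nabla\Lambda-\mathbf 1_{\text{case 2}}\,h_t\lambda P\nabla R+\tilde O(\mu^{0.865}).\tag{14}$$
The last error is at most $\mu^{0.86}$, while $h\mu^{1.1}\ge\mu^{0.85}$. In case 2, part (i) gives $\sum_u\hat\eta_u|e_u|=\tilde O(\mu^{0.49})$. So the first sum is $\tilde O(\mu^{0.98})$, and eq. (9) follows.

In case 1, eq. (14) first gives $Pd_t=\tilde O(\mu^{0.73})$. By eq. (13), we may then replace $d_u$ by $J^\top\Theta^{-1}e_u$ in the first sum, with a total error $\tilde O(\mu^{0.97})$. It remains to compute $X=\sum_{u<t_2}\eta_ue_ue_u^\top$. Eq. (12) now reads
$$e_{u+1}=e_u-\eta_u\Theta He_u-\eta_u\Theta_u\zeta_u+\tilde O(\eta\mu^{0.98}).$$
Sum the increments of $e_ue_u^\top$ over the window. The boundary terms are $\tilde O(\mu^{0.98})$, and the martingale terms are $\tilde O(\mu^{0.865})$. The quadratic term of step $u$ has mean $v\eta^2\Theta H\Theta+\tilde O(\eta^2\mu^{0.49})$. Hence
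$$\Theta HX+XH\Theta=4\lambda h\,\Theta H\Theta+\tilde O(\mu^{0.865}).$$
The operator on the left has the inverse $Y\mapsto\int_0^\infty \exp(-\tau\Theta H)\,Y\exp(-\tau H\Theta)\,d\tau$, whose norm is $O(1/s)$. Therefore $X=2\lambda h\Theta+\tilde O(\mu^{0.865})$. Up to the same error, the first term of eq. (14) at $t=t_2$ is
$$-2\lambda hP\sum_{j,j'}H_{jj'}\nabla^2f_j\nabla f_{j'}=-\lambda hP\nabla R.$$
This proves eq. (9). ∎

## B Proof of Theorem 1

Consider consecutive successful windows starting from settled states at times $t_k$. Put $\bar w_k=\Pi(w_{t_k})$ and $\rho_k=\|\bar w_k\|$. A subscript $k$ denotes evaluation at $(t_k,\bar w_k)$, and $\Delta$ denotes the increment from $k$ to $k+1$. We drop the subscript when it is clear. Replacing $w_{t_k}$ by $\bar w_k$ changes $\Lambda$ and the norm only by factors $1+\tilde O(\mu^{0.49})$.

Write $G=G_\kappa$, and define
$$A_t=\frac1{Lt\eta_t\log t},\qquad\nu_t=M_t^{2/L}A_t(1+\kappa_t)=M_t^{2/L}A_t+\lambda_tM_t^{2-2/L}.$$
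Both $\nu_t$ and $v\eta_t+1/(t\eta_t)$ equal $t^{-\alpha+o(1)}$. Moreover, $d\log\nu_t/dM_t\to-1$.

### B.1 Two auxiliary lemmas

The first lemma treats the phase in which the exponential part of the loss dominates the noise.

**Lemma 2.** *Fix $\Gamma>0$. Suppose that $\Lambda_k\ge\nu_k$ and $\rho_k^L\le\Gamma S_k$, with $S_k$ and $t_k$ large enough. Then*
$$0<\Delta S\le1,\qquad\Delta\log(\rho^L/S)\le C\,\Delta S/S^2,\qquad\Delta(1/\Lambda)\ge chS^{2-2/L},$$
*where the constants may depend on $\Gamma$. These hypotheses cannot hold for all large $k$.*

**Proof.** Let $\varphi=\|P\nabla\Lambda\|$. Eq. (7) gives
$$\rho\varphi\ge L\Lambda(S-C).$$
It follows that $\|\nabla\Lambda\|\le C\Lambda\rho^{L-1}\le C\varphi$.

From $\Lambda\ge\nu$ we get $S\le2M$ and $\mu\le\Lambda^{0.99}$. Hence $\lambda\rho^{2L-2}\le C\nu\le C\Lambda$, so both $\lambda\|\nabla R\|$ and $\mu^{1.1}$ are $O(\varphi/S)$. Eq. (9) becomes
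$$\Delta\bar w=-h\big(P\nabla\Lambda+O(\varphi/S)\big).$$
The Hessian of $S$ is $O(\rho^{2L-2})$, and $h\Lambda\le C\Lambda^{3/4}$. Therefore
$$\Delta S=\frac{h\varphi^2}\Lambda\big(1+O(1/S)\big),\qquad\Delta\log\rho\le\frac{h\varphi}\rho(1+C/S)\le\frac{\Delta S}{LS}(1+C'/S).$$
These give the three estimates.

Suppose the hypotheses hold for all large $k$. Summing the third estimate gives $1/\Lambda\ge ct\eta_t$, so $S\ge c\log t$. Summing it again gives $1/\Lambda\ge ct\eta_t(\log t)^{2-2/L}$. Since $\nu\ge M^{2/L}A$, we get $\nu/\Lambda\ge c\log t$, a contradiction. ∎

For the second phase we rescale. Put $z_k=\bar w_k/M_k^{1/L}$ and $\sigma_k=h_kA_k(1+\kappa_k)$, and define
$$W_k(z)=G(z)+\frac{\Lambda(M_k^{1/L}z)}{\nu_k},\qquad V_k=W_k(z_k),\qquad g_k=\|P\nabla W_k(z_k)\|.$$
At $z_k$ we have $\nabla W_k=\nabla G-\sum_l\gamma_l\nabla q_l$, where $\gamma_l=M_k\Lambda_l(\bar w_k)/\nu_k$. Let $|\gamma|=\sum_l\gamma_l$. We call the values of $G$ at regular KKT points *critical values*.

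There are finitely many critical values. Indeed, the KKT points with a given set of active constraints form a semialgebraic set. Such a set is a finite union of connected $C^1$ manifolds (Bochnak et al., 1998). On each manifold, $f$ and the active $q_l$ are constant. The KKT condition then shows that $G$ is constant on it too.

**Lemma 3.** *Fix $\bar V$, and suppose that $V_k\le\bar V$. The following hold, with $o(1)$ uniform as $t_k\to\infty$.*

*(a) $c\le\|z_k\|\le C$, $f(z_k)=o(1)$ and $q_{\min}(z_k)\ge1-o(1)$.*

*(b) Both $\Delta z$ and $\Delta V$ are $o(1)$, and*
$$\Delta V\le-\sigma_k\big(g_k^2/2-o(1)\big),\qquad\|\Delta z\|\le\sigma_k\big(2g_k+o(1)\big).\tag{15}$$

*(c) Along any sequence of such states with $t\to\infty$ and $g\to0$, the vector $\gamma$ is bounded and $V-G(z)\to0$. Every limit of $(z,\gamma)$ is a regular KKT point with its multipliers.*

*(d) Let $V'<V''\le\bar V$, where $[V',V'']$ contains no critical value. If $V_k\le V'$ at a large enough time, then $V$ stays below $V''$ for as long as the windows start from settled states and succeed.*

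**Proof.** (a) Since $\Lambda\le\bar V\nu$, we have $q_{\min}(z)\ge1-o(1)$, and so $\|z\|\ge c$. The upper bound follows from $G(z)\le\bar V$ and $R(z)\ge c\|z\|^{2L-2}$. Finally, $f(z)=O(1/M)$. By Euler's identity, this also gives $Pz=z+o(1)$.

(b) We have $\mu=t^{-\alpha+o(1)}$, $\sigma=t^{-3\alpha/4+o(1)}$ and $|\gamma|\le\bar VM$. Also $\Delta M=(1+o(1))LMAh$, so $(M_k/M_{k+1})^{1/L}=1-(1+o(1))hA$. Divide eq. (9) by $M_{k+1}^{1/L}$. By homogeneity,
$$hM^{-1/L}\nabla\Lambda(\bar w)=-\sigma\sum_l\gamma_l\nabla q_l(z),\qquad hM^{-1/L}\lambda\nabla R(\bar w)=hA\kappa_k\nabla R(z).$$
Since $h\mu^{1.1}=o(\sigma)$, we obtain
$$\Delta z=-\sigma\big[P\nabla W_k(z_k)+o(1+|\gamma|)\big].\tag{16}$$
Next,
$$z^\top P\nabla W_k=z^\top\nabla G-L\sum_l\gamma_lq_l(z)+o(1+|\gamma|).$$
Together with (a), this gives $|\gamma|\le C(1+g)$, and hence the bound on $\|\Delta z\|$.

Between $z_k$ and $z_{k+1}$, the Hessian of $W_k$ is $O(M^2)$. Its contribution to $W_k(z_{k+1})$ is $O(M^4\sigma^2)=o(\sigma)$. So eq. (16) gives
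$$W_k(z_{k+1})-V_k=-\sigma g^2+o\big(\sigma(1+g^2)\big).$$
Passing from $W_k$ to $W_{k+1}$ multiplies the $l$-th exponential term by
$$\exp\big(\Delta M\,(1+o(1)-q_l(z_{k+1}))\big)\le1+o(\Delta M).$$
Since $\Delta M\le2LM\sigma$, the resulting increase is $o(\sigma|\gamma|)$. This proves eq. (15). In absolute value, all these increments are at most $\sigma$ times a power of $M$, so they are $o(1)$.

(c) The vector $\gamma$ is bounded because $|\gamma|\le C(1+g)$. Thus $V-G=|\gamma|/M\to0$. Moreover, $\gamma_l=\exp(M(1+o(1)-q_l(z)))$ tends to zero if $q_l(z)$ has a limit above $1$. The limit is feasible by (a), and its direction lies in $\mathcal U$. It satisfies $P(\nabla G-\sum_l\gamma_l\nabla q_l)=0$, which is the KKT condition.

(d) By (c), at large times $g$ is bounded below whenever $V\in[V',V'']$. There $V$ decreases, by eq. (15). Its increments are $o(1)$, so it cannot cross the interval. ∎

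### B.2 Theorem 1 Proof

The regular unit vectors form an open subset of the sphere. Exhaust it by a sequence of compact sets $\mathcal U$, each in the interior of the next. By the Borel–Cantelli lemma, almost surely, for each $\mathcal U$ only finitely many admissible times start an unsuccessful window.

On $\mathcal E$, there are $\mathcal U$ and $\Gamma$ such that eventually the direction lies in $\mathcal U$ and $\rho^L\le\Gamma S$. Also $e\to0$, $\rho\to\infty$ and $\rho=t^{o(1)}$. So all late states are admissible. We thus obtain an infinite sequence of consecutive successful windows starting from settled states.

*The sequence $z_k$ is bounded.* Suppose $\rho_k^L\ge2\Gamma\log t_k$. Then $\Lambda\le t^{-2}$, so $\|\nabla\Lambda\|\le\mu^{1.1}$ and $\mu\le4\lambda+2/(t\eta_t)$. Eqs. (7) and (9) give
$$\Delta\rho\le h(-c\lambda+3\mu^{1.1})\le Ch\,(t\eta_t)^{-1.1}.$$
The right side is summable over $k$, because $\sum_t\eta_t(t\eta_t)^{-1.1}<\infty$. For the other values of $k$, $\Delta\rho=o(1)$. Hence $\rho_k\le(2\Gamma\log t_k)^{1/L}+O(1)$.

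*The sequence $V_k$ converges.* By Lemma 2, $\Lambda_k<\nu_k$ infinitely often. Hence $\liminf V_k<\infty$. Lemma 3(d) applies to intervals arbitrarily close above this number, since there are finitely many critical values. So $\limsup V_k=\liminf V_k$.

*Every limit point is a KKT point.* Let $z_*$ be a limit point that is not. By Lemma 3(c), there is a ball around $z_*$ in which $g_k\ge c$ for all large $k$. In this ball, eq. (15) gives both $\Delta V\le-c'\sigma_k$ and $\Delta V\le-c'\|\Delta z\|$. Now
$$\sum_{j\le k}\sigma_j\ge\sum_{j\le k}h_jA_j\sim L^{-1}\log\log t_k\to\infty.$$
So the sequence leaves the ball after each visit. Every passage from the concentric ball of half the radius to the outside lowers $V$ by a fixed amount. There are infinitely many passages, which contradicts the convergence of $V_k$.

By eq. (8), the weights move by $o(1)$ within a window. This proves part 1.

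The sequence $z_k$ is bounded and its increments vanish, so its set of limit points is connected. The function $G$ takes finitely many values on this set, hence only one. This proves part 2.

At a regular KKT point, Euler's identity gives $L\sum_l\gamma_l=z^\top\nabla G(z)>0$. So some constraint is active, and $q_{\min}(z)=1$. Thus $q_{\min}(w_t)\sim M_t$ and $\Lambda=t^{-\alpha+o(1)}$. Applying eq. (8) to two consecutive windows gives $|e_t|^2=\tilde O(\mu)$. Eq. (6) then proves part 3. ∎

## C Proof of Theorem 2

**Lemma 4.** *If gradient flow has $\mathcal L\to\mathcal L_*$ and only regular limit directions, then eventually $\rho^L\le\Gamma S$ for some $\Gamma$.*

**Proof.** Let $Y=\log(1/\mathcal D)$. By eq. (6), $Y\le S+C\le C\rho^L$. We claim that eventually
$$\rho\|\nabla\mathcal L\|\ge L\mathcal D(Y-C).$$
Choose a large constant $C_1$. If $|e|>C_1\Lambda$, then eq. (5) gives $\|\nabla\mathcal L\|\ge c\rho^{L-1}|e|$, while eq. (6) gives $\mathcal D\le C(1/C_1+|e|)|e|$. The claim follows. If $|e|\le C_1\Lambda$, then $\mathcal D=\Lambda(1+O(\Lambda))$, and eqs. (5) and (7) give
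$$\rho\|\nabla\mathcal L\|\ge-w^\top P\nabla\mathcal L=\sum_l\bar r_l\big(Lq_l+O(1)\big)\ge L\mathcal D(Y-C).$$
Along the flow we therefore have $\dot Y=\|\nabla\mathcal L\|^2/\mathcal D\ge L(Y-C)\dot\rho/\rho$. Hence $\rho^L/(Y-C)$ is eventually non-increasing. ∎

**Case (a).** Take $\Gamma$ from Lemma 4. Choose $V'$ larger than all critical values and than $1+\max\{G(z):\|z\|^L\le8\Gamma\}$. Put $\bar V=V'+1$ and $\mathcal K=\{z\in\mathcal C:G(z)\le\bar V\}$. This set is compact and its points are regular. Let $\mathcal U$ be a compact neighborhood of its directions that consists of regular unit vectors.

Consider weights with $|e|\le1$ and $\rho^L\le4\Gamma S$. By compactness, the distance from $w/S^{1/L}$ to $\mathcal K$ tends to zero as $S\to\infty$. So for large $S$ the direction of such weights lies in $\mathcal U$.

With probability at least $1-\sum_{t\ge t_0}t^{-2}$, every admissible time starts a successful window. We work on this event.

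Fix a time at which the gradient flow has very large $S$ and $|e|\le\delta/2$. On this bounded interval of flow time, SGD converges in probability to the flow as $t_0\to\infty$. This follows from Grönwall's inequality, since $\nabla\mathcal L$ is locally Lipschitz and the accumulated sampling error tends to zero. The latter holds by Doob's inequality in case 1, and by cancellation within epochs in case 2. Thus, with probability tending to one, SGD reaches an admissible state. One window later the state is settled, with $\rho^L\le2\Gamma S$ and $\Lambda\ge\nu$.

While $\Lambda_k\ge\nu_k$, Lemma 2 shows that $S_k$ increases. It also bounds the total increase of $\log(\rho^L/S)$ by $C\sum\Delta S/S^2$, which is small because $S$ starts large. By induction, $\rho_k^L\le3\Gamma S_k$ and $S_k\le2M_k$. So the states remain admissible, up to and including the first $k$ with $\Lambda_k<\nu_k$.

This $k$ exists by Lemma 2. At that point $\|z_k\|^L\le6\Gamma$, and so $V_k\le V'$. From then on we use induction with Lemma 3. Part (d) keeps $V\le\bar V$. Parts (a) and (b) then place the next point within $o(1)$ of $\mathcal K$, so the next state is again admissible.

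We conclude that $e\to0$, $\Lambda\le\bar V\nu\to0$, and $z_k$ approaches $\mathcal K$. These imply $\mathcal E$.

**Case (b).** Define $\mathcal U$ from $\mathcal K$ as above, and again assume that all admissible times start successful windows. For large $t_0$ the initial state is admissible. One window later it is settled, with $z=z^\circ+o(1)$. Since $q_{\min}(z^\circ)>1$, we have $V=G(z^\circ)+o(1)$.

Choose an interval in $(G(z^\circ),\bar V)$ that contains no critical value, and repeat the last induction. It keeps $z_k$ within $o(1)$ of $\{z\in\mathcal C:G(z)\le\bar V\}$. This closed semialgebraic set has finitely many components, so $\mathcal K$ is at a positive distance from the others. Since $\Delta z=o(1)$, the sequence stays near $\mathcal K$. ∎

## D Proof of Theorems 3 and 4

Let $\psi=w\odot w\in\mathbb R^{2n}_{\ge0}$. The functions $f$ and $q$ are linear in $\psi$, and $\mathcal L$ is convex in $\psi$. We have
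$$R=4\sum_jI_j(w_{+j}^2+w_{-j}^2).$$
So $G$ is bounded below by a fixed multiple of the objective in (4), with equality when $w_+\odot w_-=0$.

Let $\hat g_t$ be the minibatch gradient with respect to $\psi$, and let $r_t$ be the minibatch average of $r$. The vector $\hat g_t$ is uniformly bounded, and SGD reads $\psi_{t+1}=\psi_t\odot(1-2\eta_t\hat g_t)^2$. Here squares and logarithms of vectors are entrywise. If $\hat\psi\ge0$ and $f(\hat\psi)=0$, then $\hat\psi^\top\hat g_t=-r_t^\top q(\hat\psi)$. For small learning rates, this gives
$$\hat\psi^\top(\log\psi_{t+1}-\log\psi_t)=4\eta_t\,r_t^\top q(\hat\psi)-4\eta_t^2(1+O(\eta_t))\,\hat\psi^\top\hat g_t^2.\tag{17}$$

We also use the following consequence of the martingale strong law. If $Y_t$ are adapted, non-negative and uniformly bounded, then almost surely
$$\sum_{u\le t}Y_u=(1+o(1))\sum_{u\le t}\mathbb E[Y_u\mid\text{past}]+O(1).\tag{18}$$
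It holds because the conditional variances are at most a constant times the conditional means.

### D.1 Theorem 3 Proof

We first verify the conditions of Theorem 2(a). If $\beta\ne0$ and $X_0\beta=0$, then by Assumption 4 the vector $\beta$ has more than $m$ nonzero entries, and $J$ has rank $m$. So all points of $\mathcal C$ are regular. The sublevel sets of $G$ are bounded because $I_j>0$.

Gradient flow reads $\dot\psi=-4\psi\odot\nabla_\psi\mathcal L$. For every $\psi'\ge0$, convexity gives
$$\frac{d}{d\tau}\sum_j\Big(\psi'_j\log\frac{\psi'_j}{\psi_j}-\psi_j'+\psi_j\Big)\le4\big(\mathcal L(\psi')-\mathcal L(\psi)\big).$$
The sum is non-negative and the loss is non-increasing, so $\mathcal L$ tends to its infimum. By Assumption 4 this is $\mathcal L_*$. The flow conserves $w_+\odot w_-$. Its limit directions therefore have $w_+\odot w_-=0$, so $\beta\ne0$. They also have $X_0\beta=0$, so they are regular.

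Thus $\mathbb P(\mathcal E)\to1$, and on $\mathcal E$ we have $G(z_k)\to G_*$ for some $G_*$. Let $\hat w$ be a global minimizer of (2), and let $\hat\psi=\hat w\odot\hat w$. It remains to prove that $G_*\le G(\hat w)$. We do this by summing eq. (17) up to time $t_k$. Write $\Sigma=\sum_{j<k}\sigma_j$, which tends to infinity. For $L=2$ we have $\lambda_t=A_t\kappa_t$ and $h\Lambda=\sigma|\gamma|$.

*The left side.* Since $\|\psi_t\|_1=O(\log t)$, its sum is at most
$$\|\hat w\|^2\log\log t_k+O(1)=2\|\hat w\|^2\sum_{j<k}h_jA_j+o(\Sigma).$$

*The first term on the right.* We have $q(\hat\psi)\ge\mathbf 1$. By eq. (5), and eq. (18) applied to rounds, its sum is at least $(4-o(1))\sum_{j<k}\sigma_j|\gamma_j|-O(1)$, where $\gamma_j$ is the multiplier vector of window $j$.

Summing eq. (15) gives $\sum_{j<k}\sigma_jg_j^2=o(\Sigma)$. By Lemma 3(c) and Euler's identity, $|\gamma_j|\to G_*$ along any subsequence with $g_j\to0$. Hence the sum is at least $(4G_*-o(1))\Sigma$.

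*The second term on the right.* Suppose $B<N$. The logits change by $o(1)$ within a round. So, given the start of the round, the two entries of $\hat g_t^2$ for feature $j$ have mean $vI_j+o(1)$. By eq. (18), the total amount subtracted is
$$4R(\hat w)\sum_{j<k}h_jA_j\kappa_j+o(\Sigma).$$
If $B=N$, then Lemma 1(i) gives $\hat g_t=\tilde O(\mu)$, so $\eta_t^2\hat g_t^2\le t^{-2+o(1)}$. The same formula then holds with $\kappa_j=0$.

Combining the three estimates,
$$4G_*\Sigma\le4\sum_{j<k}h_jA_j\Big(\tfrac12\|\hat w\|^2+\kappa_jR(\hat w)\Big)+o(\Sigma)=\big(4G(\hat w)+o(1)\big)\Sigma.$$
So every limit point minimizes (2), and its $\beta$ minimizes (4). ∎

### D.2 Theorem 4 Proof

Given its input, the gradient of a sample is random only through its label. Averaged over inputs, the label contributes the variance $I_j$ in feature $j$, whatever the weights are. Hence the corresponding entries of $\hat g_t^2$ always have conditional mean at least $vI_j>0$.

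Consider the event $q_{\min}(w_t)\to\infty$. On it, $r_t\to0$ and $\|\psi_t\|_1\to\infty$. The cone $\{\psi\ge0:f(\psi)=0\}$ has finitely many extreme rays. Let $\hat\psi$ generate one of them. Eqs. (17) and (18) give $\hat\psi^\top\log\psi_t\to-\infty$. So the smallest entry of $\psi_t$ on the support of $\hat\psi$ tends to zero. This conclusion is trivial if one of these entries starts at zero.

Now subtract from $\psi_t$, for each extreme ray in turn, the largest multiple of its generator that leaves the vector non-negative. Each multiple is $o(1)$, and $f$ is unchanged. The support of the remainder contains the support of no extreme ray. So $f$ has no nonzero root on the corresponding face of the orthant. By compactness, the norm of the remainder is at most $C_2|f(\psi_t)|$, where $C_2$ depends only on the data.

Hence, for any constant $C_3$, the iterates eventually stay in
$$\Omega=\{\psi\ge0:\ C_3\le\|\psi\|_1\le2C_2|f(\psi)|\}.$$
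Each ambiguous input carries both labels, so $\mathcal L\ge c|f|$. By convexity, $\psi^\top\nabla_\psi\mathcal L\ge\mathcal L(\psi)-\log2$. In $\Omega$ we therefore have
$$\mathbb E\big[\|\psi_{t+1}\|_1-\|\psi_t\|_1\mid\psi_t\big]\le-4\eta\big(c|f|-\log2\big)+C\eta^2\|\psi_t\|_1\le0,$$
provided $C_3$ is large and $\eta\le\eta_*$.

Started at any fixed time and stopped on leaving $\Omega$, the process $\|\psi_t\|_1$ is thus a non-negative supermartingale. Almost surely it does not tend to infinity. Taking a union over the starting time shows that the event has probability zero. ∎
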